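# An Accelerated Optimization Method for All Weightings of the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of a gradient method depends on how the training examples are weighted, and adding correctly labeled examples can slow it down arbitrarily. We consider $n$ nonnegative smooth convex losses with a common zero. We construct a method whose output satisfies Nesterov's accelerated bound, up to a factor $O(\log^5 n)$, for every nonnegative weighting of the losses simultaneously, each weighting with its own smoothness constant. An iteration costs polylogarithmically many passes over the data. It follows that a semi-random instance, in which an unknown subset of the examples has condition number $\kappa$, is solved in $\widetilde O(\sqrt\kappa)$ passes. This power of $\kappa$ is optimal. The best previous bound was $\widetilde O(\kappa^{3/2})$ and applied only to least squares. For linear predictors, we also obtain error bounds with noisy data.

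## 1 Introduction

Let $f_1,\dots,f_n:\mathbb R^d\to[0,\infty)$ be the smooth convex losses of $n$ training examples, and let $\mathcal X\subseteq\mathbb R^d$ be a closed convex set of parameters. Each weight vector $w\in\mathbb R^n_+$ defines a training objective
$$F_w(x)=\sum_{i=1}^n w_if_i(x),\tag{1}$$
and we write $L(w)$ for a Lipschitz constant of its gradient. The basic example is a linear predictor,
$$f_i(x)=\ell_i(\langle\psi_i,x\rangle),\qquad L(w)=\|\Psi^\top\mathrm{diag}(w)\Psi\|,\tag{2}$$
where the feature matrix $\Psi$ has nonzero rows $\psi_i^\top$ and each $\ell_i\ge0$ is convex with a $1$-Lipschitz derivative. This includes least squares, the squared hinge loss and the logistic loss.

The data are *noise-free* if $\mathcal X_\star=\{x\in\mathcal X: f_i(x)=0\text{ for all }i\}$ is nonempty. Every $F_w$ is then minimized on $\mathcal X_\star$, but the cost of minimizing it depends on $w$. The method of Nesterov (1983), applied to $F_w$, gives
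$$F_w(x_T)\lesssim \frac{L(w)\,\mathrm{dist}(x_0,\mathcal X_\star)^2}{T^2}.\tag{3}$$
With restarts and the best weights, it halves the distance to $\mathcal X_\star$ in $O(\sqrt{\kappa_\star})$ steps, where
$$\kappa_\star=\inf\Big\{\frac{L(w)}{\mu}:\ w\in\mathbb R_+^n,\ \mu>0,\ F_w(x)\ge\frac\mu2\,\mathrm{dist}(x,\mathcal X_\star)^2\ \text{ for all }x\in\mathcal X\Big\}.\tag{4}$$

The best weights are usually unknown. In the *semi-random* model, which goes back to Blum & Spencer (1995), an adversary takes a well-conditioned data set and adds arbitrary examples that are consistent with the true parameter. This cannot increase $\kappa_\star$, yet it can make the unweighted problem arbitrarily ill-conditioned. The question is whether one can still learn in about $\sqrt{\kappa_\star}$ passes over the data.

**Previous work on weighting in semi-random learning.** Cheng & Ge (2018) reweighted observations to defend fast matrix completion against such an adversary. Jambulapati et al. (2020; 2023) introduced the model above for least squares. There, $\kappa_\star$ is the best condition number of $\Psi^\top\mathrm{diag}(w)\Psi$. They compute nearly optimal weights with $\widetilde O(\kappa_\star^{3/2})$ matrix-vector products and then solve the weighted system (Jambulapati et al., 2023, Theorem 2 and Section 6.1). They leave the square-root dependence open, and derive it only from a conjectured width-independent solver for mixed packing-covering semidefinite programs (their Section 1.3 and Appendix D). For semi-random sparse recovery, Kelner et al. (2023) choose new weights at each iterate instead of once, an idea that we also use. Their method is not accelerated. We know of no earlier bound in terms of $\kappa_\star$ on the number of passes for general convex losses.

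**Main contributions of this work.** We answer the question for all smooth convex losses by proving a stronger statement. One run of our method, which is given no weights, returns with high probability a point $x_T$ such that
$$F_w(x_T)\lesssim\log^5 n\cdot\frac{L(w)\,\mathrm{dist}(x_0,\mathcal X_\star)^2}{T^2}\qquad\text{for all }w\in\mathbb R^n_+.\tag{5}$$
The run takes $\widetilde O(T)$ passes. It needs only the smoothness constants of the individual losses, up to factors polynomial in $n$.

Section 2 describes the method. Section 3 treats linear predictors with noise-free data, Section 4 allows noise, and Section 5 gives (5) in general. Even for least squares, (5) cannot be obtained by rescaling the rows of $\Psi$ in advance and running Nesterov's method; see Appendix B.

The difficulty in (5) is the cost of an iteration. If cost is ignored, one can project at each step onto the polyhedron where all $n$ linearized losses are nonpositive, as in accelerated level methods (Lan, 2015). That projection is a quadratic program as large as the data set. We replace it by a weighted gradient step, using the form of acceleration in Auslender & Teboulle (2006). The weights come from a scale-free potential, in the spirit of parameter-free online learning (Orabona & Pál, 2016). They are kept stable by a spectral filter. Its sketched scores and trace potential are taken from robust statistics (Dong et al., 2019; Diakonikolas et al., 2022), and it is related to packing semidefinite programming (Jain & Yao, 2011). The new step is an accounting scheme in which every reduction of a weight is paid for by the potential of the accelerated method.

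## 2 Adaptively weighted formulation

Write $f(x)=(f_i(x))_{i\le n}$, and let $J(x)\in\mathbb R^{n\times d}$ be its Jacobian. Operations and inequalities on vectors in $\mathbb R^n$ are coordinatewise, and $1_S$ is the indicator of a set $S$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ denotes absolute constants. The standing assumptions are as follows.

**(A-I)** Each $f_i:\mathbb R^d\to[0,\infty)$ is convex and differentiable, and $x_0\in\mathcal X$.

**(A-II)** The gradient of $F_w$ is $L(w)$-Lipschitz, where $L$ is nondecreasing, subadditive and positively homogeneous on $\mathbb R^n_+$.

**(A-III)** The constants $L_i=L(1_{\{i\}})$ satisfy $L_i\ge1$ and $\sum_iL_i\le m$, for a known $m\ge4$. In particular $n\le m$.

Assumption (A-II) holds for (2). It also holds for the smallest Lipschitz constant, which by convexity equals $\sup_{x\ne y}2\langle w,D(x,y)\rangle/\|x-y\|^2$, where
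$$D(x,y)=f(x)-f(y)-J(y)(x-y)\ge0 .$$
Assumption (A-III) is a normalization, since rescaling each $f_i$ only reparametrizes the weights. If each $L_i>0$ is known up to a factor $\Gamma$, we can take $m=\max(4,n\Gamma)$. For (2) we can take $m=\max(4,n)$. Throughout, $q=\lceil\log_2m\rceil\ge2$.

A *pass* is one evaluation of $f(x)$, or one product of a vector with $J(x)$ or $J(x)^\top$. For (2), a product with $\Psi$ or $\Psi^\top$ also counts as a pass, and a pass takes time $O(\mathrm{nnz}(\Psi)+d)$. The method uses $O(n+d)$ further real operations per pass and one projection onto $\mathcal X$ per iteration.

All weightings are handled through a single quantity,
$$\|s\|_\star=\sup\{\langle w,s\rangle:\ w\in\mathbb R_+^n,\ L(w)\le1\},\qquad s\in\mathbb R_+^n.$$
Since $F_w(x)\le L(w)\|f(x)\|_\star$, it suffices to make $\|f(x_T)\|_\star$ small. The method never evaluates $L$ or $\|\cdot\|_\star$.

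Each example carries an *allowance* $s_i$, and we try to keep $t^2f_i(x_t)$ below a multiple of it. The weight of an example is a high power of the ratio of its loss to its allowance. When many similar examples exceed their allowances together, the weighted problem becomes too stiff for a fixed step size, and some allowances must be raised. The next lemma selects them. It uses *probe vectors* $a_1,\dots,a_n\in\mathbb R^d$ and the matrices $M(w)=\sum_iw_ia_ia_i^\top$.

**Lemma 2.1 (Filter).** *Suppose that, for some $\Lambda\ge1$ and all $h\in\mathbb R^d$,*
$$\sum_i\|a_i\|^2\le2m,\qquad \big\|(\langle a_i,h\rangle^2)_{i\le n}\big\|_\star\le\Lambda\|h\|^2.\tag{6}$$
*Let $z,w^\circ\in\mathbb R_+^n$ with $z\ne0$, and assume $z_i\ge\|z\|_\infty/(4m^2)$ whenever $w_i^\circ>2/m$. Given $\delta'\in(0,1)$, a randomized procedure returns a set $S$ and weights $\bar w\in[0,1]^n$ such that:*

*(i) $\bar w_i=w_i^\circ$ for $i\notin S$, and $1/m\le\bar w_i\le w^\circ_i/2$ for $i\in S$;*

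*(ii) $\|z1_S\|_\star\le56\,q\Lambda\,\langle\bar w,z1_S\rangle$;*

*(iii) with probability at least $1-\delta'$, $\|M(\bar w+1/m)\|\le18q$.*

*It uses $O(q^3\log(m/\delta'))$ products with the matrix with rows $a_i^\top$ and with its transpose.*

The procedure and the proof are in Appendix A.1.

**The method.** Fix $T\ge1$ and $\delta\in(0,1)$. Put
$$\alpha_t=\frac t2,\qquad A_t=\frac{t(t+1)}4,\qquad \eta=\frac1{220q^3},$$
so that $A_t=A_{t-1}+\alpha_t$ and $\alpha_t^2\le A_t$. Start from $v_0=x_0$ and $s_0=0$. For $t=1,\dots,T$:

1. *Extrapolate.* Set $y_t=(A_{t-1}x_{t-1}+\alpha_tv_{t-1})/A_t$ and $z_t=A_tf(y_t)$. If $z_t=0$, stop and output $x_T:=y_t$. Otherwise set
$$c_t=\frac{\|z_t\|_\infty}{4m^2},\qquad \hat z_t=\max(z_t,c_t),\qquad p_t=\max(s_{t-1},c_t).$$

2. *Weight.* Apply Lemma 2.1 to $z_t$ and $w_t^\circ=m^{-1}(z_t/p_t)^{q+1}$ with $\delta'=\delta/T$, obtaining $S_t$ and $\bar w_t$. Set $r_{t,i}=z_{t,i}(m\bar w_{t,i})^{-1/(q+1)}$ for $i\in S_t$, and $r_{t,i}=p_{t,i}$ otherwise. Let $\omega_t=m^{-1}(z_t/r_t)^q$.

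3. *Step.* Set
$$v_t=\mathrm{proj}_{\mathcal X}\big(v_{t-1}-\eta(q+1)\alpha_t\nabla F_{\omega_t}(y_t)\big),\qquad x_t=\frac{A_{t-1}x_{t-1}+\alpha_tv_t}{A_t}.$$

4. *Update the allowances.* With $\nu_t=\alpha_tJ(y_t)(v_t-v_{t-1})$, set
$$\xi_t=A_tf(x_t)-z_t-\min(\nu_t,r_t/q),\qquad s_t=r_t+\xi_t.$$

The probe vectors are specified in Sections 3 and 5. With either choice, a run takes
$$O\big(T\,q^3\log(mT/\delta)\big)\ \text{ passes}.\tag{7}$$

## 3 Convergence for training with noise-free data

We begin with linear predictors, for which the probes are $a_i=\sqrt2\,\psi_i$ at every iteration. The proofs for this section are in Appendices A.2 and A.3.

**Theorem 3.1 (Noise-free data).** *Consider model (2) under (A-I)–(A-III), with $\mathcal X_\star\neq\emptyset$. With probability at least $1-\delta$,*
$$F_w(x_T)\le Cq^4\,\frac{L(w)\,\mathrm{dist}(x_0,\mathcal X_\star)^2}{T^2}\qquad\text{for all }w\in\mathbb R_+^n.$$

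**Corollary 3.2 (Semi-random data).** *In the same setting, let $\kappa\ge\max(\kappa_\star,1)$, $\varepsilon\in(0,1)$ and $K=\lceil\log_2(1/\varepsilon)\rceil$. Perform $K$ consecutive runs of length $T=\lceil Cq^2\sqrt\kappa\,\rceil$, each with failure probability $\delta/K$. With probability at least $1-\delta$, the output $x$ satisfies $\mathrm{dist}(x,\mathcal X_\star)\le\varepsilon\,\mathrm{dist}(x_0,\mathcal X_\star)$. The number of passes is*
$$O\big(\sqrt\kappa\,K\,q^5\log(m\kappa K/\delta)\big).$$

Knowledge of $\kappa$ can be dropped at the cost of one more logarithmic factor; see Appendix A.3. We make two observations.

First, a semi-random least-squares problem whose hidden rows have a Gram matrix of condition number $\kappa$ is solved in time $\widetilde O(\mathrm{nnz}(\Psi)\sqrt\kappa\log(1/\varepsilon))$. Up to logarithms, this is the worst-case number of passes of conjugate gradients on the hidden rows. The exponent $1/2$ cannot be lowered. Dereziński et al. (2026, Theorems 1.1 and 2.8) show that randomized algorithms need $\Omega(\mathrm{cond}(\Psi)\log(1/\varepsilon))$ products with $\Psi$ and $\Psi^\top$, in the worst case, to solve a square system to relative residual $\varepsilon$. For such a system $\kappa_\star\le\mathrm{cond}(\Psi)^2$.

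Second, Theorem 3.1 does not require any weighting to be well conditioned. Suppose that unit vectors $\psi_i$ with labels $b_i=\pm1$ are separable with margin $\gamma$. Take $\ell_i(\tau)=\frac12(1-b_i\tau)_+^2$, $\mathcal X=\mathbb R^d$ and $x_0=0$. Then, for all nonempty subsets $G$ of the data at once,
$$\text{fraction of }G\text{ misclassified by }x_T\ \le\ \frac{Cq^4}{\gamma^2T^2}\,\Big\|\frac1{|G|}\sum_{i\in G}\psi_i\psi_i^\top\Big\|.$$
Up to logarithms, each subgroup receives the bound (3) for training on that subgroup alone, with the common radius $1/\gamma$. For singletons this recovers the $\widetilde O(1/\gamma)$ iteration count of the accelerated perceptron (Soheili & Peña, 2012).

## 4 Error bounds for training with noisy data

With noise, different weightings have different minimizers, and no point can be optimal for all of them. The same method then approaches the best compromise, up to a logarithmic factor. It does not need to know the noise level.

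**Theorem 4.1 (Noisy data).** *Consider model (2) under (A-I)–(A-III). With probability at least $1-\delta$, for all $u\in\mathcal X$ and all $w\in\mathbb R^n_+$,*
$$F_w(x_T)\le C\,L(w)\Big(q^4\frac{\|x_0-u\|^2}{T^2}+q^3\|f(u)\|_\star\Big).$$

The proof is in Appendix A.2. Apart from the factor $Cq^3$, the noise term is unavoidable. By the definition of $\|\cdot\|_\star$, every $x\in\mathcal X$ has a nonzero weighting with $F_w(x)\ge L(w)\inf_{u\in\mathcal X}\|f(u)\|_\star$.

## 5 Extension to general convex losses

For general losses there is no feature matrix, and curvature can vary from point to point. It turns out that the filter only has to control the first-order change of the losses. The remainder is added to the allowances in step 4. We therefore use the normalized gradients
$$a_i=\sqrt{A_t/\hat z_{t,i}}\ \nabla f_i(y_t)\tag{8}$$
as probes at iteration $t$. A product with the probe matrix is one pass, so (7) still holds.

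**Theorem 5.1 (General convex losses).** *Assume (A-I)–(A-III) and use the probes (8). With probability at least $1-\delta$, for all $u\in\mathcal X$ and all $w\in\mathbb R_+^n$,*
$$F_w(x_T)\le C\,L(w)\Big(q^5\frac{\|x_0-u\|^2}{T^2}+q^3\sum_{i=1}^nf_i(u)\Big).$$
*If $\mathcal X_\star\ne\emptyset$, Corollary 3.2 holds with $T=\lceil Cq^{5/2}\sqrt\kappa\,\rceil$ and $O(\sqrt\kappa\,K\,q^{11/2}\log(m\kappa K/\delta))$ passes.*

The proof is in Appendices A.2 and A.3. Taking $u\in\mathcal X_\star$ gives (5). Here $L(w)$ may be the exact smoothness constant of $F_w$. The theorem covers, for instance, multiclass losses, squared distances to convex sets, and the case where each $f_i$ is the whole objective of one data source.

## 6 Concluding remarks

For smooth convex learning with noise-free data, not knowing the right weights costs only logarithmic factors, and one run serves all weightings. In particular, a semi-random adversary cannot take away acceleration.

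The method returns a predictor. It does not return a single well-conditioned weighting, and it does not provide the semidefinite solver conjectured by Jambulapati et al. (2023). We have not optimized the logarithms, and we do not know whether any logarithmic loss in (5) is necessary. The noise term for general losses can be up to $m$ times larger than the one for linear predictors.

## A Proof of main results

We use the Lieb–Thirring inequality (Lieb & Thirring, 1976): for positive semidefinite $M,Q$ and $p\ge1$, $\mathrm{tr}(M^{1/2}QM^{1/2})^p\le\mathrm{tr}(M^pQ^p)$. If $0\preceq M'\preceq M$, then $M'=M^{1/2}QM^{1/2}$ with $0\preceq Q\preceq I$. Since $Q^p\preceq Q$,
$$\mathrm{tr}(M')^p\le\mathrm{tr}(M^pQ)=\mathrm{tr}(M^{p-1}M').\tag{9}$$
We also use the standard bound $\mathbb P(|\chi^2_k/k-1|>1/2)\le2e^{-k/32}$.

### A.1 Proofs of Lemma 2.1 and Lemmas A.1–A.3

**Lemma A.1 (Properties of $\|\cdot\|_\star$).** *The function $\|\cdot\|_\star$ is nondecreasing, subadditive and positively homogeneous on $\mathbb R_+^n$. Moreover,*

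*(a) $\|s\|_\star\le\|s\|_1\le m\|s\|_\star$;*

*(b) $\|D(x,y)\|_\star\le\frac12\|x-y\|^2$;*

*(c) $\|(J(y)h-f(y))_+\|_\star\le\frac12\|h\|^2$.*

*Proof.* The first statement is immediate from the definition. Part (a) follows from $L(w)\ge\max_iw_iL_i\ge\|w\|_\infty$ and $L(1,\dots,1)\le m$. Part (b) is the smoothness inequality $\langle w,D(x,y)\rangle\le\frac12L(w)\|x-y\|^2$.

For (c), the vector $D(y-h,y)=f(y-h)-f(y)+J(y)h$ is nonnegative by convexity. It is also at least $J(y)h-f(y)$, because $f\ge0$. Now apply (b). ∎

*Proof of Lemma 2.1.* **The procedure.** Let
$$I_0=\{i:w_i^\circ>2/m\},\qquad \pi=\min(w^\circ,1),\qquad k=\lceil32\ln(40mq^2/\delta')\rceil.$$
For $j=0,1,\dots,10q^2-1$, do the following.

1. Let $M_j=M(\pi1_{I_j})$. Draw a fresh $G\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1/k)$ entries, and compute
$$U=M_j^qG,\qquad\zeta_i=\|U^\top a_i\|^2,\qquad\sigma=\sum_{i\in I_j}\pi_i\zeta_i,\qquad\tau=\|U\|_F^2.$$
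If $\sigma\le2\tau$, leave the loop. Otherwise set $\lambda_j=\sigma/\tau>2$.

2. Let $\rho=\max_{i\in I_j}\zeta_i/z_i$. Divide the indices $i\in I_j$ with $\zeta_i/z_i\ge\rho/(16m^4)$ into classes $E_l=\{i:2^l\le\zeta_i/z_i<2^{l+1}\}$. Call $E_l$ *heavy* if $\sum_{i\in E_l}\pi_i\zeta_i\ge\sigma/(28q)$. Let $H_j$ be the union of the heavy classes, and set $I_{j+1}=I_j\setminus H_j$.

Let $I_\infty$ be the set that remains, and let $H_\infty=\{i\in I_\infty:w_i^\circ>1\}$. Return $S=H_\infty\cup\bigcup_jH_j$ and
$$\bar w_i=\max(\pi_i/\lambda_j,\,1/m)\ \text{ on }H_j,\qquad \bar w_i=\tfrac12\ \text{ on }H_\infty,\qquad \bar w_i=w_i^\circ\ \text{ elsewhere}.$$
Each round uses $O(qk)$ products, which gives the stated cost. Property (i) and $\bar w\in[0,1]^n$ hold by construction.

**Property (ii).** Applying (6) to the columns of $U$ gives $\|\zeta\|_\star\le\Lambda\tau$. A heavy class $E_l$ in round $j$ therefore satisfies
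$$\|z1_{E_l}\|_\star\le2^{-l}\Lambda\tau,\qquad \langle\bar w,z1_{E_l}\rangle\ge\frac{2^{-l-1}}{\lambda_j}\sum_{i\in E_l}\pi_i\zeta_i\ge\frac{2^{-l}\tau}{56q}.$$
Also, $\|z1_{H_\infty}\|_\star\le\|z1_{H_\infty}\|_1=2\langle\bar w,z1_{H_\infty}\rangle$. These sets partition $S$, so subadditivity gives (ii).

**Property (iii).** We first show that
$$\sum_{i\in H_j}\pi_i\zeta_i\ge\sigma/2.\tag{10}$$
The index attaining $\rho$ shows that $\sigma\ge\rho\|z\|_\infty/(4m^3)$. The indices of $I_j$ outside all classes thus contribute at most $m\|z\|_\infty\rho/(16m^4)\le\sigma/4$ to $\sigma$. There are at most $4q+5\le7q$ nonempty classes, so those that are not heavy contribute at most $\sigma/4$. This proves (10).

In each round, consider the $n$ vectors $M_j^qa_i$, together with orthonormal eigenvectors of $M_j$ for its at most $n$ nonzero eigenvalues. By a union bound, with probability at least $1-\delta'$, every such vector $b$ in every round satisfies $\frac12\|b\|^2\le\|G^\top b\|^2\le\frac32\|b\|^2$. We work on this event. Then
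$$\zeta_i\le\tfrac32a_i^\top M_j^{2q}a_i,\qquad\sigma\ge\tfrac12\mathrm{tr}M_j^{2q+1},\qquad\tau\le\tfrac32\mathrm{tr}M_j^{2q}.\tag{11}$$
Suppose $M_j\ne0$. Its rank is at most $n\le2^q$, so the power mean inequality gives
$$\frac{\mathrm{tr}M_j^{2q+1}}{\mathrm{tr}M_j^{2q}}\ge n^{-1/(2q)}\|M_j\|\ge\frac{\|M_j\|}{\sqrt2}.$$
Together with (11) and $\sigma=\mathrm{tr}(U^\top M_jU)$, this yields
$$\sigma/\tau\le\|M_j\|\le5\sigma/\tau.\tag{12}$$
In a round that does not leave the loop, (9), (10) and (11) give
$$\mathrm{tr}M_{j+1}^{2q+1}\le\mathrm{tr}M_j^{2q+1}-\sum_{i\in H_j}\pi_i\,a_i^\top M_j^{2q}a_i\le\tfrac56\,\mathrm{tr}M_j^{2q+1}.$$
Initially $\mathrm{tr}M_0^{2q+1}\le(2m)^{2q+1}$. If all $10q^2$ rounds are completed, the trace is at most $2^{-5q^2/2}(2m)^{2q+1}\le2^{2q+1}$. If the loop is left earlier, then either $M_j=0$ or (12) applies. In all cases $\|M(\pi1_{I_\infty})\|\le10$.

By (12), each $\lambda_j$ lies in $(2,2m]$, and hence in one of the intervals $(2^l,2^{l+1}]$ with $1\le l\le q$. Fix such an interval, and let $j_0$ be the first round that falls in it. The sets $H_j$ of the rounds in this interval are disjoint subsets of $I_{j_0}$. The sum of $M(\pi1_{H_j})/\lambda_j$ over these rounds is therefore at most $2^{-l}M_{j_0}$, which has norm at most $10$ by (12). Finally,
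$$\bar w+\frac1m\le\pi1_{I_\infty}+\sum_j\frac{\pi1_{H_j}}{\lambda_j}+\frac3m.$$
Hence $\|M(\bar w+1/m)\|\le10+10q+6\le18q$. ∎

Next we check that the two choices of probes are admissible.

**Lemma A.2 (Probe vectors).** *The probes $a_i=\sqrt2\psi_i$ for model (2) satisfy (6) with $\Lambda=2$. The probes (8) satisfy (6) with $\Lambda=30q$. In both cases, for all $i$ and $h$,*
$$A_t\langle\nabla f_i(y_t),h\rangle^2\le\hat z_{t,i}\langle a_i,h\rangle^2.\tag{13}$$

*Proof.* A nonnegative function $F$ with an $L$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2LF$. For model (2), this gives $(\ell_i')^2\le2\ell_i$ and hence (13). Both parts of (6) follow from the formula for $L(w)$ in (2).

For the probes (8), (13) is an equality, and $\|a_i\|^2\le2L_i$. It remains to prove the second part of (6). Drop the index $t$, let $\|h\|=1$, and set $g_i=\sqrt A\,|\langle\nabla f_i(y),h\rangle|$. Then $\langle a_i,h\rangle^2=g_i^2/\hat z_i\le2m$. Lemma A.1(c), applied to the directions $\pm\theta h/\sqrt A$, gives
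$$\|(\theta g-z)_+\|_\star\le\theta^2\qquad\text{for all }\theta>0.\tag{14}$$

The indices with $g_i^2/\hat z_i\le1/m$ contribute at most $1$ to the norm in (6), by Lemma A.1(a). For the others, let $\theta_i=\hat z_i/g_i$. Since $\|z\|_\infty/(4m^2)\le\hat z_i\le\|z\|_\infty$, we have
$$\frac{\|z\|_\infty}{8m^3}\le\theta_i^2\le m\|z\|_\infty.$$
These $\theta_i$ are covered by at most $2q+3$ intervals $(\theta/4,\theta/2]$, with $\theta$ a power of two. On such an interval $z_i\le\hat z_i\le\theta g_i/2$, so
$$\frac{g_i^2}{\hat z_i}=\frac{g_i}{\theta_i}\le\frac{4g_i}\theta\le\frac8{\theta^2}(\theta g_i-z_i)_+ .$$
By (14), each interval contributes at most $8$. The total is at most $1+8(2q+3)\le30q$. ∎

The hypothesis on $z$ in Lemma 2.1 holds in step 2, because $w^\circ_{t,i}>2/m$ implies $z_{t,i}>p_{t,i}\ge c_t$. Let $\mathcal E$ be the event that (iii) holds in every call. It has probability at least $1-\delta$, and it does not depend on $u$ or $w$. All three theorems follow from the next bound.

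**Lemma A.3 (General form of the error).** *For $u\in\mathcal X$, let*
$$B_t=110q^3\|x_0-u\|^2+(q+1)\sum_{j\le t}\alpha_jF_{\omega_j}(u).$$
*On $\mathcal E$, every completed iteration satisfies $110q^3\|v_t-u\|^2\le B_t$. If all $T$ iterations are completed, then*
$$A_T\|f(x_T)\|_\star\le Cq\Lambda B_T.$$

*Proof.* For $z\ge0$ and $s>0$, define
$$\phi(z,s)=\frac{z^{q+1}}{m\,s^q},\qquad\text{and set }\phi(0,0)=0.$$
This is the perspective of a convex function. It is therefore jointly convex, positively homogeneous and subadditive. Put
$$z_t'=A_tf(x_t),\qquad\Phi_t=\sum_i\phi(z'_{t,i},s_{t,i}),\qquad\Delta_t=v_t-v_{t-1},\qquad P_t=\langle\bar w_t,z_t1_{S_t}\rangle.$$
Note that $\Phi_0=0$.

We record some facts about one iteration. In every coordinate, $\bar w_t=m^{-1}(z_t/r_t)^{q+1}$. From $\bar w_t\le1$ we get $r_t\ge z_t/2$. Lemma 2.1(i) gives $2^{1/(q+1)}p_t\le r_t\le z_t$ on $S_t$, while $r_t=p_t$ elsewhere. Using $p_t\ge c_t$ and $1-2^{-1/(q+1)}\ge1/(2(q+1))$, we obtain
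$$r_t\ge\frac{\hat z_t}2,\qquad \frac{z_t1_{S_t}}{6q}\le r_t-p_t\le z_t1_{S_t}.\tag{15}$$

Since $x_t-y_t=\alpha_t\Delta_t/A_t$, step 4 can be written as
$$\xi_t=A_tD(x_t,y_t)+(\nu_t-r_t/q)_+\ge0.$$
In particular, the allowances never decrease. The first term has $\|\cdot\|_\star$ at most $\frac12\|\Delta_t\|^2$, by Lemma A.1(b). The second is at most
$$\Big(\nu_t-\frac{z_t}{2q}\Big)_+=\frac{A_t}{2q}\big(J(y_t)h-f(y_t)\big)_+,\qquad h=\frac{2q\alpha_t\Delta_t}{A_t},$$
so it has $\|\cdot\|_\star$ at most $q\|\Delta_t\|^2$, by Lemma A.1(c). Hence
$$\|\xi_t\|_1/m\le\|\xi_t\|_\star\le2q\|\Delta_t\|^2.\tag{16}$$

*Step 1: extrapolation and filtering.* The gradient of $\phi$ at $(z_{t,i},r_{t,i})$ is $((q+1)\omega_{t,i},\,-q\bar w_{t,i})$. We apply the tangent inequality at this point, which for $t=1$ is an equality by homogeneity. Using $p_t\ge s_{t-1}$ and (15),
$$\sum_i\phi(z_{t,i},r_{t,i})-\Phi_{t-1}\le(q+1)\langle\omega_t,z_t-z'_{t-1}\rangle-\frac{P_t}6.\tag{17}$$

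*Step 2: the gradient step.* Fix a coordinate, drop the indices, and let $\nu^-=\min(\nu,r/q)$. Then $z'=z+\nu^-+\xi$. Monotonicity in the first argument and subadditivity give
$$\phi(z',r+\xi)\le\phi\big((z+\nu^-)_+,r\big)+\xi/m.$$
For $\zeta\le z+r/q$ we have $\zeta_+/r\le(1+1/q)\max(z/r,1)$. On this range, the second derivative of $\zeta\mapsto\phi(\zeta_+,r)$ is
$$\frac{q(q+1)}{mr}\Big(\frac{\zeta_+}r\Big)^{q-1}\le\frac{e\,q(q+1)}{r}\Big(\bar w+\frac1m\Big)\le\frac{6q^2}r\Big(\bar w+\frac1m\Big).$$
Taylor's theorem, with $\nu^-\le\nu$ and $|\nu^-|\le|\nu|$, now yields
$$\phi(z',r+\xi)\le\phi(z,r)+(q+1)\omega\nu+3q^2\Big(\bar w+\frac1m\Big)\frac{\nu^2}r+\frac\xi m.$$
By (13), (15) and $\alpha_t^2\le A_t$, we have $\nu_{t,i}^2/r_{t,i}\le2\langle a_i,\Delta_t\rangle^2$. We sum over $i$ and use Lemma 2.1(iii) and (16). Since $108q^3+2q\le109q^3$,
$$\Phi_t\le\sum_i\phi(z_{t,i},r_{t,i})+(q+1)\langle\omega_t,\nu_t\rangle+109q^3\|\Delta_t\|^2.\tag{18}$$

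*Step 3: telescoping.* Convexity of each $f_i$ gives
$$z_t-z'_{t-1}-\alpha_tf(u)\le J(y_t)\big(A_{t-1}(y_t-x_{t-1})+\alpha_t(y_t-u)\big)=\alpha_tJ(y_t)(v_{t-1}-u).$$
Therefore $z_t-z_{t-1}'+\nu_t\le\alpha_tf(u)+\alpha_tJ(y_t)(v_t-u)$. The optimality condition of the projection, with $1/(2\eta)=110q^3$, gives
$$(q+1)\alpha_t\langle\nabla F_{\omega_t}(y_t),v_t-u\rangle\le110q^3\big(\|v_{t-1}-u\|^2-\|v_t-u\|^2-\|\Delta_t\|^2\big).$$
Adding (17) and (18), inserting these two bounds and summing over the iterations, we obtain
$$\Phi_t+\frac16\sum_{j\le t}P_j+q^3\sum_{j\le t}\|\Delta_j\|^2+110q^3\|v_t-u\|^2\le B_t.\tag{19}$$
This proves the first claim.

*Step 4: the size of the allowances.* Decompose
$$s_T=\sum_t(p_t-s_{t-1})+\sum_t(r_t-p_t)+\sum_t\xi_t,$$
where all terms are nonnegative. Each coordinate $i$ of the first sum is at most $\max_tc_t$. Indeed, at the last $t$ with $p_{t,i}>s_{t-1,i}$, all increments so far add up to $p_{t,i}=c_t$.

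Moreover, $\|z_t\|_\infty\le2\|s_T\|_1\le2m\|s_T\|_\star$, so $c_t\le\|s_T\|_\star/(2m)$. The first sum thus has $\|\cdot\|_\star$ at most $\frac12\|s_T\|_\star$. We bound the second by (15) and Lemma 2.1(ii), and the third by (16). With (19), this gives
$$\tfrac12\|s_T\|_\star\le56q\Lambda\sum_tP_t+2q\sum_t\|\Delta_t\|^2\le Cq\Lambda B_T.$$
Finally, if $z>2s>0$, then $\phi(z,s)\ge2^qz/m\ge z$. Hence $z'_{T,i}\le2s_{T,i}+\phi(z'_{T,i},s_{T,i})$ for every $i$, and
$$\|z_T'\|_\star\le2\|s_T\|_\star+\Phi_T\le Cq\Lambda B_T.\qquad∎$$

### A.2 Proofs of the error bounds in Theorems 3.1, 4.1 and 5.1

We work on $\mathcal E$. If the method stops early, all losses vanish at its output and there is nothing to prove. Otherwise we apply Lemma A.3. We use $A_T\ge T^2/4$, $\sum_{t\le T}\alpha_t=A_T$, and $\omega_t\le\bar w_t+1/m$. The last bound follows from $\varrho^q\le\varrho^{q+1}+1$ for $\varrho\ge0$.

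For model (2), we have $\Lambda=2$ and $L(\omega_t)\le\frac12\|M(\bar w_t+1/m)\|\le9q$. Thus $F_{\omega_t}(u)\le9q\|f(u)\|_\star$, and
$$\|f(x_T)\|_\star\le C\Big(q^4\frac{\|x_0-u\|^2}{T^2}+q^3\|f(u)\|_\star\Big).$$
Since $F_w(x_T)\le L(w)\|f(x_T)\|_\star$, this proves Theorem 4.1. Taking $u$ to be the projection of $x_0$ onto $\mathcal X_\star$ proves Theorem 3.1.

For the probes (8), we have $\Lambda=30q$. Since $\omega_t\le2$, also $F_{\omega_t}(u)\le2\sum_if_i(u)$. Lemma A.3 then gives the bound of Theorem 5.1. ∎

### A.3 Proofs of Corollary 3.2 and the last claim of Theorem 5.1

Let $\beta=4$ for model (2) and $\beta=5$ in general. Apply the error bound to each pair $(w,\mu)$ in (4) and take the infimum. On $\mathcal E$ this gives
$$\mathrm{dist}(x_T,\mathcal X_\star)^2\le\frac{Cq^\beta\kappa_\star}{T^2}\,\mathrm{dist}(x_0,\mathcal X_\star)^2.$$
A run of length at least $Cq^{\beta/2}\sqrt\kappa$ therefore halves the distance. A union bound over the $K$ runs and the cost (7) complete the proof. ∎

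Suppose now that $\kappa_\star$ is unknown. For $u\in\mathcal X_\star$, Lemma A.3 gives $\|v_t-u\|\le\|x_0-u\|$. The output is a convex combination of the $v_t$, so on $\mathcal E$ a run of any length does not increase the distance to $\mathcal X_\star$.

Given a power of two $N$, perform $N/T$ consecutive runs of length $T$ for each $T=1,2,4,\dots,N$, each with failure probability $\delta/(2N)$. This takes $N(1+\log_2N)$ iterations. Let $T_\star$ be the least power of two that is at least $\max(1,Cq^{\beta/2}\sqrt{\kappa_\star})$. With probability at least $1-\delta$, the distance shrinks by a factor of at least $2^{\lfloor N/T_\star\rfloor}$.

## B On the need for adaptive weights

One might try to obtain Theorem 3.1 for least squares by computing weights $\tilde w$ from $\Psi$ and running a standard method on $F_{\tilde w}$. Let $H=\Psi^\top\mathrm{diag}(\tilde w)\Psi$. Gradient descent and Nesterov's method with step size $1/\|H\|$ both have the form
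$$x_T-x_\star=Q(H/\|H\|)(x_0-x_\star),\qquad\deg Q\le T,\quad Q(0)=1,\quad|Q|\le1\text{ on }[0,1].\tag{20}$$

**Proposition B.1.** *For every even $n$ there is a matrix $\Psi$ with $n$ unit rows and the following property. For each nonzero $\tilde w\in\mathbb R_+^n$, there are a unit vector $x_\star$ and a weighting $w$ with $L(w)=1$ such that, for the losses $f_i(x)=\frac12\langle\psi_i,x-x_\star\rangle^2$ and $x_0=0$, every method of the form (20) has $F_w(x_T)\ge1/8$ whenever $T\le\sqrt{n/8}$.*

*Proof.* Take the rows $(e_0\pm e_j)/\sqrt2$ for $1\le j\le n/2$, where $e_0,\dots,e_{n/2}$ is an orthonormal basis. Then $\sum_{j\ge1}e_j^\top He_j=e_0^\top He_0\le\|H\|$, so some $j\ge1$ has $e_j^\top He_j\le2\|H\|/n$. Let $x_\star=e_j$, and let $w$ be the indicator of the two rows that involve $e_j$. Their Gram matrix is $e_0e_0^\top+e_je_j^\top$, so $L(w)=1$.

Markov's inequality for polynomials gives $|Q'|\le2T^2$ on $[0,1]$, so $Q(\lambda)\ge1-2T^2\lambda$ there. Hence
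$$\langle e_j,x_\star-x_T\rangle=e_j^\top Q(H/\|H\|)e_j\ge1-\frac{4T^2}n\ge\frac12,$$
and $F_w(x_T)\ge1/8$. ∎

On the same instances, Theorem 3.1 gives $F_w(x_T)=O(\log^4n/T^2)$.
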